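\documentclass[10pt,reqno]{article}

\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Hoeffding inequalities for Markov chains\\from two-time correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

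\maketitle

\begin{abstract}
Let \(X_1,\dots,X_n\) be any Markov chain, let \(\rho_{st}\) be the maximal correlation of \(X_s\) and \(X_t\), and let \(f_t\) take values in an interval of length \(\ell_t\). We prove that \(\sum_t f_t(X_t)\) is sub-Gaussian with variance proxy \(\frac14\sum_{s,t}\rho_{st}\ell_s\ell_t\). Thus the elementary bound on the variance is also a bound on the moment generating function, with no loss in the constant. The chain need not be stationary or time-homogeneous, and no single transition has to be a strict contraction. For a stationary chain whose kernel acts on mean-zero functions as \(P_0\), we replace the factor \((1+\lambda)/(1-\lambda)\), \(\lambda=\norm{P_0}\), in the inequality of \citet{fan2021} by \(\max_{|z|=1}\norm{(I+zP_0)(I-zP_0)^{-1}}\). The new factor is never larger, and it is strictly smaller whenever the spectral radius of \(P_0\) is less than \(\lambda\), including when \(\lambda=1\). Both results are cases of one theorem, which converts a bilinear covariance inequality into a Hoeffding inequality with the same constants. Its proof applies the covariance inequality once, to the whole Feynman--Kac trajectory, and then checks the sign of a \(2\times2\) determinant at each time.
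\end{abstract}

\section{Introduction}

Consider a Markov chain \(X_1,\dots,X_n\) and measurable functions \(f_t\) with values in \([a_t,b_t]\). Put \(\ell_t:=b_t-a_t>0\) and
\begin{equation}
\label{eq:S}
S:=\sum_{t=1}^n\big(f_t(X_t)-\bbE f_t(X_t)\big).
\end{equation}
We look for numbers \(V\), as small as possible, such that
\begin{equation}
\label{eq:hoeffding}
\bbE e^{\theta S}\le \exp\Big(\frac{\theta^2V}{8}\Big)\quad(\theta\in\bbR),
\qquad\text{and hence}\qquad
\bbP\{S\ge\varepsilon\}\le\exp\Big(-\frac{2\varepsilon^2}{V}\Big)\quad(\varepsilon>0).
\end{equation}
For independent variables \citet{hoeffding1963} obtained \(V=\sum_t\ell_t^2\).

\medskip
The result we improve is \citet[Theorem~1]{fan2021}, which is also the main theorem of \citet{kachaiev2026}. Suppose that the chain is stationary with kernel \(P\) and invariant law \(\pi\). Let \(P_0\) be the restriction of \(P\) to the mean-zero functions in \(L^2(\pi)\), and assume \(\lambda:=\norm{P_0}<1\). Then \eqref{eq:hoeffding} holds with
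\begin{equation}
\label{eq:fjs}
V=\frac{1+\lambda}{1-\lambda}\sum_{t=1}^n\ell_t^2 .
\end{equation}
No smaller function of \(\lambda\) can replace the factor in \eqref{eq:fjs}. But \(\lambda\) describes a single transition, and for a nonreversible chain this may say little. A chain can have \(\lambda=1\) and yet forget its starting point completely in two steps.

\medskip
Spectral bounds of this kind go back to \citet{dinwoodie1995}, \citet{gillman1998} and \citet{lezaud1998}. The factor in \eqref{eq:fjs} was found by \citet{leon2004} for finite reversible chains. It was carried over to general state spaces by \citet{miasojedow2014} and to time-dependent observables by \citet{fan2021}. \citet{rao2019} gave a moment proof with a larger constant, and \citet{kachaiev2026} gave a short operator proof of \eqref{eq:fjs} itself. Time-inhomogeneous chains are treated by \citet{fan2021} and \citet{zanetti2026}, again through one-step contraction coefficients. Information about several steps usually enters by splitting the sum into sparser subsequences, as with the pseudo spectral gap of \citet{paulin2015}, or through total variation coefficients \citep{samson2000,kontorovich2008}. We compare these bounds with ours in Section~\ref{sec:comparison} and Remark~\ref{rem:thinning}.

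\medskip
For the variance, several steps cause no difficulty. If \(\rho_{st}\) is the maximal correlation of \(X_s\) and \(X_t\), expanding the square gives \(\Var S\le\frac14\sum_{s,t}\rho_{st}\ell_s\ell_t\). We prove that this estimate holds at the exponential level as well: for \emph{every} Markov chain, \eqref{eq:hoeffding} holds with
\begin{equation}
\label{eq:intro-rho}
V=\sum_{s,t=1}^n\rho_{st}\,\ell_s\ell_t .
\end{equation}
In the setting of \eqref{eq:fjs} one has \(\rho_{st}=\norm{P_0^{|t-s|}}\le\lambda^{|t-s|}\), so \eqref{eq:intro-rho} implies \eqref{eq:fjs}. The gain is that \eqref{eq:intro-rho} involves the norms of the powers of \(P_0\), where \eqref{eq:fjs} involves the powers of its norm. For stationary chains we can also take the sum inside the norm, and obtain
\begin{equation}
\label{eq:intro-kappa}
V=\max_{|z|=1}\Big\|I+2\sum_{j\ge1}z^jP_0^j\Big\|\;\sum_{t=1}^n\ell_t^2 .
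\end{equation}
In particular, \(\lambda\) in \eqref{eq:fjs} may be replaced by the numerical radius of \(P_0\).

\medskip
Both bounds follow from Theorem~\ref{thm:main}. The proofs of \eqref{eq:fjs} in \citet{fan2021} and \citet{kachaiev2026} begin by bounding the moment generating function (MGF) by a product of one-step operator norms. After that step, the decay of \(P_0^2,P_0^3,\dots\) is no longer visible. We keep the Feynman--Kac recursion intact and view its solution as the image of its own increments under a triangular operator that depends only on the two-time laws of the chain. A single bound on this operator, together with an inequality that involves one time only, makes the square of the normalized MGF telescope.

\medskip
Finally, we show that for every chain the best constant in the variance inequality is, up to a factor of \(7\), a valid Hoeffding constant, and that some such factor is necessary (Proposition~\ref{prop:variance}). We also give a short proof of the right-spectral-endpoint bound for nonreversible chains, whose validity is listed as an open problem by \citet{kachaiev2026} (Proposition~\ref{prop:right}). All observables in this paper are scalar.

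\section{Hoeffding inequality for general chains}
\label{sec:general}

\paragraph{Notation.}
We write \(\norm{\cdot}_2\) for the \(L^2\) norm of a random variable. Let \(L_t\) be the space of real square-integrable \(\sigma(X_t)\)-measurable random variables, and \(L_t^0\) its subspace of centered ones. For \(s\ne t\), the maximal correlation is
\[
\rho_{st}:=\sup\big\{\bbE[gh]:\ g\in L_s^0,\ h\in L_t^0,\ \norm{g}_2\le1,\ \norm{h}_2\le1\big\}.
\]
It is the norm of \(\bbE[\,\cdot\mid X_s]\) as a map from \(L_t^0\) to \(L_s^0\). We set \(\rho_{tt}:=1\). A \emph{sign} is a random variable with values in \(\{-1,1\}\). For a sign \(\xi\), the classical Hoeffding lemma reads \(\bbE e^{c(\xi-\bbE\xi)}\le e^{c^2/2}\) for \(c\in\bbR\).

\paragraph{Setup.}
Each \(X_t\) takes values in a measurable space \(\cX_t\). The initial law and the transition kernels are arbitrary, and the kernels may depend on \(t\). For \(g,h\in L_1\times\dots\times L_n\) define
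\begin{equation}
\label{eq:B}
\cB(g,h):=\sum_{t}\Cov(g_t,h_t)+2\sum_{s<t}\Cov(g_s,h_t).
\end{equation}
This form is not symmetric, and on the diagonal it equals \(\cB(g,g)=\Var(\sum_tg_t)\). We call positive weights \((\alpha_t,\beta_t)_{t\le n}\) \emph{admissible} if \(\alpha_t\beta_t\ge1\) for all \(t\) and
\begin{equation}
\label{eq:admissible}
2\,\cB(g,h)\le\sum_{t=1}^n\big(\alpha_t\Var g_t+\beta_t\Var h_t\big)
\qquad\text{for all } g,h\in L_1\times\dots\times L_n .
\end{equation}
When \(L_t^0\neq\{0\}\), the condition \(\alpha_t\beta_t\ge1\) already follows from \eqref{eq:admissible}, by taking \(g\) and \(h\) proportional and supported at time \(t\).

\begin{theorem}
\label{thm:main}
Let \(X_1,\dots,X_n\) be a Markov chain with admissible weights \((\alpha_t,\beta_t)\). For all measurable \(f_t:\cX_t\to[a_t,b_t]\) with \(\ell_t=b_t-a_t>0\), the sum \eqref{eq:S} satisfies \eqref{eq:hoeffding} with
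\[
V=\sum_{t=1}^n\frac{\alpha_t+\beta_t}{2}\,\ell_t^2 .
\]
\end{theorem}

\begin{corollary}[Maximal correlations]
\label{cor:rho}
For every Markov chain and all measurable \(f_t:\cX_t\to[a_t,b_t]\), the bounds \eqref{eq:hoeffding} hold with \(V=\sum_{s,t}\rho_{st}\ell_s\ell_t\). In particular, for every \(\varepsilon>0\),
\[
\bbP\left\{\sum_{t=1}^n\big(f_t(X_t)-\bbE f_t(X_t)\big)\ge\varepsilon\right\}
\le\exp\left(-\frac{2\varepsilon^2}{\sum_{s,t=1}^n\rho_{st}(b_s-a_s)(b_t-a_t)}\right).
\]
\end{corollary}

\begin{remark}
The hypothesis involves only the laws of the pairs \((X_s,X_t)\), but the Markov property cannot be dropped. The \(n=2^d-1\) nonempty products of \(d\) independent symmetric signs are pairwise independent, and their sum equals \(n\) with probability \(1/(n+1)\).
\end{remark}

\begin{remark}
There is no prefactor for a nonstationary start. The sum is centered at its true mean, and the weights and maximal correlations are those of the actual law of the chain.
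\end{remark}

The constants are sharp. Let \(X_1,\dots,X_n\) be a Markov chain of symmetric signs with \(\bbE X_tX_{t+1}\ge0\), and let \(f_t(x)=\ell_tx/2\). Then \(\rho_{st}=\bbE X_sX_t\) and \(\Var S=\frac14\sum_{s,t}\rho_{st}\ell_s\ell_t\). The MGF bound in \eqref{eq:hoeffding} forces \(V\ge4\Var S\), so Corollary~\ref{cor:rho} gives the least possible \(V\) for this chain, for every \(n\) and all widths.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The tail bound follows from the MGF bound by Markov's inequality with \(\theta=4\varepsilon/V\). Replacing \(f_t\) by \(-f_t\) if necessary, we may assume \(\theta>0\).

We first reduce to signs, using the convexity argument of \citet{hoeffding1963} in randomized form. Let \(U_1,\dots,U_n\) be uniform on \([0,1]\), independent of each other and of the chain. Then \(Y_t:=(X_t,U_t)\) is a Markov chain, and the same weights are admissible for it. To see this, write a square-integrable function \(g_t\) of \(Y_t\) as \(\bar g_t+g_t'\) with \(\bar g_t:=\bbE[g_t\mid X_t]\), and do the same for \(h_t\). The remainders \(g_t'\) and \(h_t'\) have conditional mean zero given \(X_1,\dots,X_n\) and \((U_s)_{s\ne t}\). Hence
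\[
\cB(g,h)=\cB(\bar g,\bar h)+\sum_t\bbE[g_t'h_t'],
\qquad
\Var g_t=\Var\bar g_t+\norm{g_t'}_2^2,
\]
and likewise for \(\Var h_t\). Since \(\alpha_t\beta_t\ge1\), we have \(2\bbE[g_t'h_t']\le\alpha_t\norm{g_t'}_2^2+\beta_t\norm{h_t'}_2^2\). This gives \eqref{eq:admissible} for \((Y_t)\).

Let \(\xi_t:=1\) if \(U_t\le(f_t(X_t)-a_t)/\ell_t\) and \(\xi_t:=-1\) otherwise. Put \(c_t:=\theta\ell_t/2\) and \(k_t:=(\alpha_t+\beta_t)/2\). The conditional mean of \(\sum_tc_t(\xi_t-\bbE\xi_t)\) given \(X_1,\dots,X_n\) is \(\theta S\), and \(\sum_tk_tc_t^2/2=\theta^2V/8\). By Jensen's inequality,
\begin{equation}
\label{eq:jensen}
\bbE\exp\Big(\theta S-\frac{\theta^2V}{8}\Big)
\le\bbE\prod_{t=1}^n\exp\Big(c_t(\xi_t-\bbE\xi_t)-\frac{k_tc_t^2}{2}\Big).
\end{equation}
Lemma~\ref{lem:one-step} below provides a function \(m_t\) of \(\xi_t\) that dominates the \(t\)-th factor and satisfies
\begin{equation}
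\label{eq:local}
2\big[(\bbE[m_tu])^2-(\bbE u)^2\big]
\le\frac{1}{\alpha_t}\Var\big((m_t+1)u\big)-\beta_t\Var\big((m_t-1)u\big)
\end{equation}
for every real square-integrable \(u\). Lemma~\ref{lem:telescope}, applied to the chain \((Y_t)\), gives \(\bbE[m_1\cdots m_n]\le1\). So the right-hand side of \eqref{eq:jensen} is at most \(1\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rho}]
We use the Schur test with test vector \((\ell_t)\). For \(s\le t\),
\[
2\Cov(g_s,h_t)\le\rho_{st}\Big(\frac{\ell_t}{\ell_s}\Var g_s+\frac{\ell_s}{\ell_t}\Var h_t\Big).
\]
Summing as in \eqref{eq:B} shows that the weights
\[
\alpha_t:=1+\frac{2}{\ell_t}\sum_{s>t}\rho_{st}\ell_s,
\qquad
\beta_t:=1+\frac{2}{\ell_t}\sum_{s<t}\rho_{st}\ell_s
\]
are admissible. They satisfy \(\frac12\sum_t(\alpha_t+\beta_t)\ell_t^2=\sum_{s,t}\rho_{st}\ell_s\ell_t\).
\end{proof}

We turn to the two lemmas. The first contains the essential use of the Markov property, and the second does not involve the chain at all.

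\begin{lemma}[Telescoping bound]
\label{lem:telescope}
Let \(X_1,\dots,X_n\) be a Markov chain with admissible weights \((\alpha_t,\beta_t)\). For each \(t\), let \(m_t\in L_t\) be bounded and satisfy \eqref{eq:local} for all \(u\in L_t\). Then \(|\bbE[m_1\cdots m_n]|\le1\).
\end{lemma}

\begin{proof}
Set \(Z_t:=m_t\cdots m_n\) and \(Z_{n+1}:=1\), and define the following elements of \(L_t\):
\[
u_t:=\bbE[Z_{t+1}\mid X_t],
\qquad h_t:=(m_t-1)u_t,
\qquad y_t:=(m_t+1)u_t .
\]
By the Markov property, \(h_t=\bbE[Z_t-Z_{t+1}\mid X_1,\dots,X_t]\). Therefore, for every \(s\),
\[
\sum_{t>s}\bbE[h_t\mid X_s]=\bbE[Z_{s+1}-1\mid X_s]=u_s-1,
\qquad\text{so}\qquad
h_s+2\sum_{t>s}\bbE[h_t\mid X_s]=y_s-2 .
\]
It follows that \(\cB(g,h)=\sum_s\Cov(g_s,y_s)\) for every \(g\). Choosing \(g_s:=y_s/\alpha_s\) in \eqref{eq:admissible} gives
\begin{equation}
\label{eq:global}
\sum_{t=1}^n\Big(\frac{1}{\alpha_t}\Var y_t-\beta_t\Var h_t\Big)\le0 .
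\end{equation}
We have \(\bbE[m_tu_t]=\bbE Z_t\) and \(\bbE u_t=\bbE Z_{t+1}\). By \eqref{eq:local} with \(u=u_t\), the \(t\)-th term in \eqref{eq:global} is therefore at least \(2[(\bbE Z_t)^2-(\bbE Z_{t+1})^2]\). Summing over \(t\) yields \((\bbE Z_1)^2-1\le0\).
\end{proof}

Combining a quadratic inequality summed over time with an inequality valid at each time is a familiar device in control theory, where it underlies dissipativity and integral quadratic constraints \citep{willems1972,megretski1997}. In that language, \((\bbE Z_t)^2\) acts as a storage function.

\begin{lemma}[One-time bound]
\label{lem:one-step}
Let \(\xi\) be a sign, let \(c>0\), and let \(\alpha,\beta>0\) satisfy \(\alpha\beta\ge1\). Put \(k:=(\alpha+\beta)/2\) and \(\varphi:=c(\xi-\bbE\xi)-kc^2/2\). There is a real function \(m\) of \(\xi\) such that \(m\ge e^{\varphi}\) almost surely and
\begin{equation}
\label{eq:one-step}
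2\big[(\bbE[mu])^2-(\bbE u)^2\big]
\le\frac1\alpha\Var\big((m+1)u\big)-\beta\Var\big((m-1)u\big)
\end{equation}
for every real square-integrable random variable \(u\) on the same probability space.
\end{lemma}

\begin{proof}
If \(\xi\) is almost surely constant, take \(m=1\). Otherwise let \(p:=\bbP\{\xi=1\}\in(0,1)\), \(q:=1-p\) and \(\mu:=\bbE\xi=p-q\). Note that
\begin{equation}
\label{eq:range}
1\le\alpha\beta\le k^2 .
\end{equation}
Subscripts \(\pm\) will denote the values of a function of \(\xi\) at \(\xi=\pm1\).

\medskip\noindent
\emph{Step 1: reduction to a determinant.}
We look for \(m=(1+T)/(1-T)\), where \(T\) is a function of \(\xi\) with
\begin{equation}
\label{eq:T-conditions}
|T|<1,\qquad -\frac1k\le T_-<T_+\le\frac1k,\qquad T\ge\tanh(\varphi/2).
\end{equation}
The last condition says that \(m\ge e^\varphi\). With \(y:=(m+1)u\) we have \((m-1)u=Ty\), and \eqref{eq:one-step} becomes
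\[
F(y):=\frac1\alpha\Var y-\beta\Var(Ty)-2\,\bbE[y]\,\bbE[Ty]\ge0 .
\]
The variables \(1\) and \(\eta:=(\xi-\mu)/(2\sqrt{pq})\) form an orthonormal basis of the functions of \(\xi\). In this basis \(T=-\Lambda+\sigma\eta\) and \(T\eta=\sigma+w\eta\), where
\[
\Lambda:=-(pT_++qT_-),\qquad
\sigma:=\sqrt{pq}\,(T_+-T_-),\qquad
w:=qT_++pT_- .
\]
Computing the determinant of multiplication by \(T\) in two ways gives
\begin{equation}
\label{eq:detT}
\Lambda w+\sigma^2=-T_+T_- .
\end{equation}
Write \(y=x_0+x_1\eta+y'\) with \(x_0,x_1\in\bbR\) and \(\bbE[y'\mid\xi]=0\). Then also \(\bbE[Ty'\mid\xi]=0\), and so
\[
F(y)=\bbE\Big[\Big(\frac1\alpha-\beta T^2\Big)y'^2\Big]
+(2\Lambda-\beta\sigma^2)x_0^2-2\sigma(1+\beta w)x_0x_1+\Big(\frac1\alpha-\beta w^2\Big)x_1^2 .
\]
The first term is nonnegative by \eqref{eq:range} and \eqref{eq:T-conditions}. The coefficient of \(x_1^2\) is strictly positive, because \(T_-<w<T_+\). By \eqref{eq:detT}, the determinant of the quadratic form in \((x_0,x_1)\) is
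\[
(2\Lambda-\beta\sigma^2)\Big(\frac1\alpha-\beta w^2\Big)-\sigma^2(1+\beta w)^2
=\frac2\alpha\big[\Lambda-k\sigma^2-\alpha\beta\,w(\Lambda w+\sigma^2)\big]
=\frac2\alpha\,\Delta(\alpha\beta),
\]
where
\[
\Delta(r):=\Lambda-k\sigma^2+r\,wT_+T_- .
\]
It is therefore enough to find \(T\) satisfying \eqref{eq:T-conditions} for which the affine function \(\Delta\) is nonnegative on \([1,k^2]\). At the right endpoint, \eqref{eq:detT} gives the factorization
\begin{equation}
\label{eq:factor}
\Delta(k^2)=(1+kw)(\Lambda+kT_+T_-),\qquad\text{where } 1+kw>0 .
\end{equation}
Moreover, \(\varphi_+/2=cq-kc^2/4\le q^2/k\) for every \(c\), so that
\begin{equation}
\label{eq:upper}
\tanh(\varphi_+/2)\le q^2/k .
\end{equation}
The choice of \(T\) depends on whether \(\tanh(\varphi_-/2)\) lies below \(-1/k\).

\medskip\noindent
\emph{Step 2: the case \(\tanh(\varphi_-/2)<-1/k\).}
Take \(T_+:=q^2/k\) and \(T_-:=-(1-p^2)/k\). Then \eqref{eq:T-conditions} holds, by \eqref{eq:upper}. We find \(\Lambda=q^2/k\) and \(T_+-T_-=2q/k\), whence
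\[
\Delta(0)=\frac{q^2(1-4pq)}{k}\ge0,
\qquad
\Lambda+kT_+T_-=\frac{p^2q^2}{k}\ge0 .
\]
By \eqref{eq:factor}, \(\Delta\ge0\) on all of \([0,k^2]\).

\medskip\noindent
\emph{Step 3: the case \(\tanh(\varphi_-/2)\ge-1/k\).}
Take \(T:=\tanh(\varphi/2)\), so that \(m=e^\varphi\). Again \eqref{eq:T-conditions} holds, by \eqref{eq:upper}. We check the two endpoints.

For \(r=k^2\), substituting \(T=(m-1)/(m+1)\) gives
\begin{equation}
\label{eq:endpoint-k}
\frac{(m_++1)(m_-+1)}{2k}\,(\Lambda+kT_+T_-)
=\frac{(k-1)m_+m_-+(k+1)}{2k}-\frac{(k+\mu)m_++(k-\mu)m_-}{2k}.
\end{equation}
The right-hand side is the scalar expression that arises in the proofs of \eqref{eq:fjs}, and we treat it as in \citet[proof of Lemma~3]{kachaiev2026}. Write \(m_\pm=e^{\psi\pm c}\) with \(\psi:=-c\mu-kc^2/2\). Since \(k\ge1\), the weighted AM--GM inequality shows that the first fraction on the right is at least \(e^{\psi-\psi/k}\). The Hoeffding lemma for a sign of mean \(\mu/k\) shows that the second is at most \(e^{\psi+c\mu/k+c^2/2}=e^{\psi-\psi/k}\). So \eqref{eq:endpoint-k} is nonnegative, and \(\Delta(k^2)\ge0\) by \eqref{eq:factor}.

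For \(r=1\), put \(N:=(1-T_+^2)(1-T_-^2)>0\). From \(m^{-1}-m=-4T/(1-T^2)\) we get
\[
\bbE[m^{-1}]-\bbE[m]=\frac{4(\Lambda+wT_+T_-)}{N}.
\]
Also,
\[
\bbE[m]\,\bbE[m^{-1}]-1=\frac{pq\,(m_+-m_-)^2}{m_+m_-}=\frac{4\sigma^2}{N}.
\]
Let \(R:=e^{c^2/2}\), \(A:=\bbE e^{c(\xi-\mu)}\) and \(B:=\bbE e^{-c(\xi-\mu)}\). Then \(\bbE[m]=R^{-k}A\) and \(\bbE[m^{-1}]=R^kB\), so
\[
\frac{4\Delta(1)}{N}=R^kB-R^{-k}A-k(AB-1)=:G(A,B).
\]
By Jensen's inequality and the Hoeffding lemma, \(A,B\in[1,R]\). On this square \(G\) is decreasing in \(A\) and affine in \(B\), so \(G(A,B)\ge\min\{G(R,1),G(R,R)\}\). Finally, since \(k\ge1\) and \(R\ge1\),
\begin{align*}
G(R,1)&=R^k-R^{1-k}-k(R-1)\ge R^k-1-k(R-1)\ge0,\\
G(R,R)&=2R\big[\sinh(kc^2/2)-k\sinh(c^2/2)\big]\ge0 .
\end{align*}
Thus \(\Delta(1)\ge0\), which finishes the proof.
\end{proof}

\subsection{What the variance inequality alone gives}

Assume \(L_t^0\ne\{0\}\) for some \(t\), and let \(K\in[1,n]\) be the least constant such that
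\[
\Var\Big(\sum_tg_t\Big)\le K\sum_t\Var g_t
\qquad\text{for all } g\in L_1\times\dots\times L_n .
\]
This is the diagonal case \(g=h\) of \eqref{eq:admissible}. Hence constant weights \(\alpha_t=\beta_t=\kappa\) can be admissible only if \(\kappa\ge K\). The next proposition shows that the bilinear hypothesis costs at most a universal factor, and that Theorem~\ref{thm:main} would be false under the diagonal hypothesis alone.

\begin{proposition}
\label{prop:variance}
\leavevmode
\begin{enumerate}
\item[(i)] For every Markov chain, the weights \(\alpha_t=\beta_t=1+7(K-1)\) are admissible. Thus \eqref{eq:hoeffding} holds with \(V=(1+7(K-1))\sum_t\ell_t^2\).
\item[(ii)] There are a chain of length \(3\) and observables for which the MGF bound in \eqref{eq:hoeffding} fails with \(V=K\sum_t\ell_t^2\).
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let \(\rho(j):=\max_s\rho_{s,s+j}\) for \(1\le j<n\), and \(\rho(j):=0\) for \(j\ge n\). For \(s<t\) we have \(2\Cov(g_s,h_t)\le\rho(t-s)(\Var g_s+\Var h_t)\), so every constant weight that is at least \(1+2\sum_{j\ge1}\rho(j)\) is admissible. With \(D:=K-1\), it remains to show that \(\sum_j\rho(j)\le\frac72D\).

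Let \(t=s+j\), and let \(h\in L_t^0\) have norm \(1\) and \(\gamma:=\norm{\bbE[h\mid X_s]}_2>0\). By the Markov property, \(h_i:=\bbE[h\mid X_i]\), \(s\le i\le t\), is a martingale. Its norms increase from \(\gamma\) to \(1\). The \(j+1\) unit vectors \(g_i:=h_i/\norm{h_i}_2\) thus satisfy
\[
\bbE[g_ig_{i'}]=\norm{h_i}_2/\norm{h_{i'}}_2\ge\gamma\qquad(i<i').
\]
The definition of \(K\) gives \((j+1)(1+j\gamma)\le K(j+1)\), that is, \(\gamma\le D/j\). Hence
\[
\rho(j)\le\min\{1,D/j\}.
\]
The Markov property also gives \(\rho(i+j)\le\rho(i)\rho(j)\). If \(D\le1/2\), then \(\sum_j\rho(j)\le D/(1-D)\le2D\). If \(D>1/2\), let \(J:=\lceil2D\rceil\) and \(x:=J/D\in[2,4]\). Then
\[
\sum_{j\ge1}\rho(j)\le\frac{1}{1-\rho(J)}\sum_{j=1}^J\rho(j)
\le\frac{1}{1-1/x}\int_0^J\min\{1,D/v\}\,dv
=D\,\frac{1+\log x}{1-1/x}.
\]
The last fraction is at most \(7/2\) exactly when \(\log x+7/(2x)\le5/2\). The left-hand side first decreases and then increases, and the inequality holds at \(x=2\) and \(x=4\). It therefore holds on \([2,4]\).

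(ii) Let \(X_2\) equal \(0,1,-1\) with probabilities \(\frac12,\frac14,\frac14\), and put \(\xi:=2X_2^2-1\). Given \(X_2\), let \(X_1\) and \(X_3\) be independent signs with means \((\xi+X_2)/2\) and \((\xi-X_2)/2\). This is a Markov chain, and \(X_1,\xi,X_3\) are symmetric signs. The four vectors
\[
\tfrac1{\sqrt2}(X_1,0,X_3),\qquad(0,\xi,0),\qquad\tfrac1{\sqrt2}(X_1,0,-X_3),\qquad(0,\sqrt2X_2,0)
\]
form an orthonormal basis of \(L_1^0\oplus L_2^0\oplus L_3^0\). In this basis the form \(\Var(g_1+g_2+g_3)\) has matrix
\[
\begin{pmatrix}9/8&1/\sqrt2\\1/\sqrt2&1\end{pmatrix}
\oplus
\begin{pmatrix}7/8&1/2\\1/2&1\end{pmatrix}.
\]
Both blocks have positive entries, and the first dominates the second entrywise. So \(K\) is the top eigenvalue of the first block, and it has a positive eigenvector. Hence there are \(a,b>0\) such that \(S=aX_1+b\xi+aX_3\), with widths \((2a,2b,2a)\), satisfies \(\Var S=\frac K4\sum_t\ell_t^2\). The MGF bound would read \(\bbE e^{\theta S}\le e^{\theta^2\Var S/2}\) for all real \(\theta\), and expanding at \(\theta=0\) would force \(\bbE S^3=0\). However,
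\[
\bbE S^3=6a^2b\,\bbE[X_1\xi X_3]=\tfrac32a^2b\,\bbE[\xi(1-X_2^2)]=-\tfrac34a^2b\ne0 .
\qedhere
\]
\end{proof}

\subsection{Comparison with existing bounds}
\label{sec:comparison}

Write \(\lambda_t:=\rho_{t,t+1}\). The Markov property gives \(\rho_{st}\le\lambda_s\cdots\lambda_{t-1}\) for \(s<t\), and variance bounds for inhomogeneous chains in terms of \(\max_t\lambda_t\) are given by \citet{peligrad2012}. The inhomogeneous Hoeffding bound of \citet{fan2021} charges a factor \((1+\lambda_t)/(1-\lambda_t)\) for each transition, so it is infinite as soon as one \(\lambda_t\) equals \(1\). \citet[Theorem~10]{zanetti2026} only needs contraction on average, in the form \(\sum_{s\le t}\lambda_s\cdots\lambda_{t-1}\le1/\gamma\) for all \(t\). His theorem covers matrices. For scalar observables of oscillation at most \(\ell\) it gives
\[
\bbP\{S\ge n\varepsilon\}\le\exp\Big(-\frac{\pi^2}{1536}\cdot\frac{n\gamma\varepsilon^2}{\ell^2}\Big).
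\]
Under the same hypothesis Corollary~\ref{cor:rho} gives \(V\le n\ell^2(2/\gamma-1)\), and hence the same bound with \(1\) in place of \(\pi^2/1536\). It also remains informative when every \(\lambda_t\) equals \(1\).

\medskip
Triangular arrays of mixing coefficients are central to \citet{samson2000}, \citet{kontorovich2008} and \citet{paulin2015}. Those results apply to nonlinear functions of the path, which ours do not. Their coefficients are worst-case total variation distances, which can equal \(1\) at every lag for a chain with a spectral gap, as they do for a Gaussian autoregression. Their variance proxies also contain the square of the norm of the array. Corollary~\ref{cor:rho} uses \(L^2\) coefficients and is linear in them.

\medskip
As for the proof, the estimate of \eqref{eq:endpoint-k} is taken from the existing proofs of \eqref{eq:fjs}. Lemma~\ref{lem:telescope} replaces their product of operator norms. The endpoint \(r=1\) in Lemma~\ref{lem:one-step} is what allows \(\alpha_t\ne\beta_t\). This freedom is needed for the exact constant in Corollary~\ref{cor:rho}, because the past and the future of a given time need not contribute equally.

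\section{Stationary chains}
\label{sec:stationary}

For a stationary chain the form \(\cB\) is a block Toeplitz form, and the norm of its symbol is an admissible weight.

\paragraph{Relation to recent work.}
A bound on \((I-P_0)^{-1}\) alone, that is, the singular value gap of \citet{chatterjee2023}, yields Bernstein-type inequalities for a fixed observable \citep{huang2024,zhu2026}. It cannot control time-dependent observables, as the deterministic chain alternating between two states shows. We use the resolvent on the whole unit circle. In continuous time, the corresponding resolvent bound is known to control the \(L^2\) relaxation time \citep{wei2021,eberle2026}, which is similar in spirit to Proposition~\ref{prop:variance}(i).

\paragraph{Setup.}
Let the chain be stationary, with kernel \(P\) and invariant law \(\pi\). In this section \(L^2(\pi)\) is complex, with an inner product that is conjugate-linear in the first argument. We assume that its mean-zero subspace \(L_0^2(\pi)\) is nontrivial, and \(P_0\) is the restriction of \(P\) to that subspace. Let \(\varrho\) be the spectral radius of \(P_0\), and let
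\[
\omega:=\sup\big\{|\la h,P_0h\ra|:\ h\in L_0^2(\pi),\ \norm{h}=1\big\}
\]
be its numerical radius, so that \(\varrho\le\omega\le\lambda\). If \(\varrho<1\), which is the case for every finite irreducible aperiodic chain, set
\[
H(z):=(I+zP_0)(I-zP_0)^{-1}=I+2\sum_{j\ge1}z^jP_0^j,
\qquad
\kappa(P):=\max_{|z|=1}\norm{H(z)} .
\]

\begin{theorem}
\label{thm:stationary}
Assume \(\varrho<1\). For every \(n\) and all measurable \(f_t\) with values in \([a_t,b_t]\), the bounds \eqref{eq:hoeffding} hold with \(V=\kappa(P)\sum_t\ell_t^2\). Moreover, with the convention \(2/0=\infty\),
\begin{equation}
\label{eq:kappa-bounds}
\kappa(P)\le\min\Big\{\frac{1+\omega}{1-\omega},\ 1+2\sum_{j\ge1}\norm{P_0^j}\Big\}\le\frac{1+\lambda}{1-\lambda},
\end{equation}
and \(\kappa(P)<(1+\lambda)/(1-\lambda)\) if and only if \(\varrho<\lambda\).
\end{theorem}

\begin{remark}
\label{rem:thinning}
The case \(\varrho<1\) is also considered by \citet[Theorem~A.1 of the arXiv version]{fan2021}. The standard way to reach it is to split \(S\) into \(j\) residue classes of times, apply \eqref{eq:fjs} to each class, and combine the classes by H\"older's inequality. This gives the factor \(j(1+\norm{P_0^j})/(1-\norm{P_0^j})\), which may be smaller or larger than \(\kappa(P)\). The same splitting applied to Theorem~\ref{thm:stationary} gives the factor \(j\,\kappa(P^j)\). By \eqref{eq:kappa-bounds}, the valid factor \(\inf_jj\,\kappa(P^j)\) is at most each of the split bounds.
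\end{remark}

\paragraph{Discussion.}
For a reversible chain \(\varrho=\lambda\), and Theorem~\ref{thm:stationary} coincides with \eqref{eq:fjs}. Two nonreversible examples show the gain.

First, let \(W\) be the kernel of \((\zeta_t,\zeta_{t+1})\), where the \(\zeta_t\) are independent symmetric signs. Let \(P\) follow \(W\) with probability \(\lambda\in[0,1]\) and resample from \(\pi\) otherwise. Then \(\norm{P_0}=\lambda\) and \(P_0^2=0\), so \(\kappa(P)\le1+2\lambda\le3\), while the factor in \eqref{eq:fjs} diverges as \(\lambda\to1\). For \(0<\lambda<1/2\), the bound \(1+2\lambda\) is also strictly below the split factor of Remark~\ref{rem:thinning} for every \(j\).

Second, consider the two-block Gibbs sampler \(P=E_1E_2\), where \(E_i\) is the conditional expectation given the \(i\)-th coordinate. Let \(r<1\) be the maximal correlation of the two coordinates under \(\pi\). On \(L_0^2(\pi)\) both \(E_1E_2\) and \(E_2E_1\) have norm \(r\), and \(P^j\) is an alternating product of \(2j-1\) of these operators. Hence \(\lambda=r\), \(\norm{P_0^j}\le r^{2j-1}\), and
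\[
\kappa(P)\le1+\frac{2r}{1-r^2}<\frac{1+r^2}{1-r^2}+1 .
\]
As \(r\to1\) this is asymptotically half of the factor in \eqref{eq:fjs}. It is within an additive \(1\) of the best possible function of \(r\). Indeed, for two symmetric signs with correlation \(r\), each coordinate has asymptotic variance \((1+r^2)/(1-r^2)\).

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
The series for \(H\) converges in norm, uniformly on the unit circle, and its average over the circle is \(I\). So \(\kappa(P)\ge1\). Since \eqref{eq:admissible} is unaffected by additive constants, it suffices to test it on \(g_t(X_t)\) and \(h_t(X_t)\) with real \(g_t,h_t\in L_0^2(\pi)\). For \(s\le t\) we have \(\Cov(g_s(X_s),h_t(X_t))=\la g_s,P_0^{t-s}h_t\ra\). Put \(\hat g(z):=\sum_tz^{-t}g_t\), and define \(\hat h\) in the same way. By Parseval's identity,
\[
\cB(g,h)=\int_{|z|=1}\la\hat g(z),H(z)\hat h(z)\ra\,\nu(dz)
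\le\frac{\kappa(P)}{2}\sum_t\big(\norm{g_t}^2+\norm{h_t}^2\big),
\]
where \(\nu\) is the uniform probability measure on the circle. Thus \(\alpha_t=\beta_t=\kappa(P)\) are admissible, and Theorem~\ref{thm:main} applies.

The bound \(\kappa(P)\le1+2\sum_j\norm{P_0^j}\) is the triangle inequality. Now let \(\omega<1\) and \(|z|=1\), and put \(\tau:=1/(1-\omega)\ge1\) and \(A:=I-zP_0\). Then \(\tau\operatorname{Re}\la h,Ah\ra\ge\norm{h}^2\), so
\[
\norm{2h-\tau Ah}^2=4\norm{h}^2-4\tau\operatorname{Re}\la h,Ah\ra+\tau^2\norm{Ah}^2\le\tau^2\norm{Ah}^2 .
\]
This says that \(\norm{2A^{-1}-\tau I}\le\tau\). Since \(H(z)=2A^{-1}-I\), we get \(\norm{H(z)}\le2\tau-1=(1+\omega)/(1-\omega)\). The second inequality in \eqref{eq:kappa-bounds} follows from \(\omega\le\lambda\).

If \(\varrho<\lambda\), then \(\norm{P_0^j}<\lambda^j\) for large \(j\), and the convergent series in \eqref{eq:kappa-bounds} gives \(\kappa(P)<(1+\lambda)/(1-\lambda)\). If \(\varrho=\lambda\), choose \(z\) on the circle so that \(\lambda\) lies in the spectrum of \(zP_0\). Then \((1+\lambda)/(1-\lambda)\) lies in the spectrum of \(H(z)\), and equality holds.
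\end{proof}

For a single time-independent observable, only the right end of the numerical range matters. The following statement is not new: it appears in \citet[Theorem~2.2 of the arXiv version]{fan2021}. Since \citet{kachaiev2026} regards its validity for nonreversible chains as open, we include a proof. It does not use Theorem~\ref{thm:main}.

\begin{proposition}[Right spectral endpoint]
\label{prop:right}
Let \(\lambda_+\) be the positive part of the top of the spectrum of \((P_0+P_0^*)/2\), and assume \(\lambda_+<1\). If \(f_1=\dots=f_n=f\) takes values in \([a,b]\), then \eqref{eq:hoeffding} holds with \(V=\frac{1+\lambda_+}{1-\lambda_+}\,n(b-a)^2\).
\end{proposition}

\begin{proof}
We may assume \(\pi(f)=0\). Put \(v:=e^{\theta f/2}\) and \(R:=\exp(\theta^2V/(8n))\). Let \(M\) be multiplication by \(v\), and let \(Qh:=\lambda_+h+(1-\lambda_+)\pi(h)\). We use two known results. The first is the bound \(\norm{MQM}\le R\) \citep[Lemma~3]{kachaiev2026}. The second is Berger's power inequality \citep[see][]{pearcy1966}: if a bounded operator \(A\) on a complex Hilbert space has numerical radius at most \(R\), then \(A^j\) has numerical radius at most \(R^j\).

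Take \(A:=MPM\). For complex \(h\in L^2(\pi)\), let \(g:=v|h|\). Since \(P\) preserves positivity and \(g\) is real,
\[
|\la h,Ah\ra|\le\la g,Pg\ra\le\pi(g)^2+\lambda_+\Var_\pi(g)=\la g,Qg\ra\le R\norm{h}^2 .
\]
Hence \(\bbE e^{\theta S}=\la v,A^{n-1}v\ra\le R^{n-1}\pi(e^{\theta f})\le R^n\), where the last step is the classical Hoeffding lemma.
\end{proof}

\section{Conclusions}

For Markov chains, the covariance inequality \eqref{eq:admissible} implies Hoeffding's inequality with the same constants. This gives the variance proxy \(\frac14\sum_{s,t}\rho_{st}\ell_s\ell_t\) for every chain, and the factor \(\kappa(P)\) in place of \((1+\lambda)/(1-\lambda)\) for stationary ones. We leave two questions open. The first is the value of the least universal \(C\) such that \eqref{eq:hoeffding} always holds with \(V=CK\sum_t\ell_t^2\); Proposition~\ref{prop:variance} shows that \(1<C\le7\). The second is whether Corollary~\ref{cor:rho} extends to the matrix-valued observables of \citet{neeman2024}. Our proof enlarges the multipliers \(e^{\varphi}\) pointwise, and this step has no evident counterpart for the complex multipliers produced by the multi-matrix Golden--Thompson inequality.

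\end{document}
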